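\documentclass[11pt]{article}

\usepackage{times}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{remark}[definition]{Remark}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\sort}[2]{\mathcal{S}^{#1}_{#2}}
\newcommand{\filter}[1]{\mathcal{F}_{#1}}
\newcommand{\lex}{\trianglerighteq}
\newcommand{\price}{{\rm price}}
\newcommand{\rating}{{\rm rating}}

\begin{document}

\title{Sorting and filtering, two entries at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Oliva and Zahn characterized the preferences that a customer can express by
filtering and stably sorting a list: alternatives that fail a test share the
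last place, and the others are ranked lexicographically. We give a short, direct
proof, which follows two entries of the list through the procedure. It covers
threshold filters and their unions and intersections at once, and it needs no
normal form. The normal form comes out as a corollary. We make the derived
preference reflexive and allow negated conditions in preferences only if filters
allow them too. The characterization fails in general without either convention.
\end{abstract}

\section{Introduction}

A visitor to an online shop narrows down a list with filters, rearranges it with
sort buttons, and takes the item at the top. Which preferences can she express
in this way? \citet{OZ} showed that they are exactly the relations
\[ x \succeq y \;\Leftrightarrow\; \neg F(y) \vee (F(x) \wedge x \lex y), \]
where $F$ is a conjunction of bounds on attributes and $\lex$ is a lexicographic
ordering by attributes. Every procedure yields such a relation
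(\emph{soundness}, their Theorem 3.6), and every such relation comes from a
procedure (\emph{completeness}, their Theorem 3.7). If the shop offers unions of
filters, then $F$ may contain disjunctions as well (their Theorems 5.6 and 5.7).

Their proof begins by rewriting the procedure. It introduces an equivalence
between procedures, proves a compatibility lemma and five algebraic laws, and
derives a normal form. The preference is then read off the normal form. Unions
receive a second treatment, by way of conjunctive normal forms.

In this paper we show that all of the rewriting can be omitted. A preference
compares two alternatives, so we watch just two entries of the list. As long as
both remain in it, each operation either leaves their relative order alone or
overwrites it. Hence the last operation that overwrites it decides. This is
Lemma \ref{pair}, our only lemma. Soundness and completeness follow in a few
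lines, whichever filters the shop offers. The transitivity of the preference and
the normal form for threshold filters are consequences of the same lemma, and
play no part in the proof of the characterization.

Two points in the original statement need care. First, the printed definition of
the derived preference has a strict inequality which prevents it from being
reflexive. We use the weak inequality, which changes nothing for distinct
alternatives (Remark \ref{diagonal}). Second, in the model with unions we build
$F$ from ``and'' and ``or'', as the original proof does. If ``not'' is allowed in
$F$ but not in filters, completeness can fail (Remark \ref{negation}).

\paragraph{Related literature}

The model, the characterization, the normal form and the procedure used for
completeness are all due to \citet{OZ}. Theirs is the only earlier proof of the
characterization that we know of. Our contribution is the shorter route, and we
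assume no result from their paper or from any other.

The idea behind our lemma comes from computer science. For a procedure without
filters, it is the classical explanation of why radix sorting works when one
starts from the least significant digit; see \citet[Section 5.2.5]{Knuth}. Oliva
and Zahn also use the fact that successive sorts produce a lexicographic order.
They state it without proof in the course of their Proposition 2.9(v), after
moving the filters aside. Our observation is that the pairwise argument for this
fact is undisturbed by filters, and so can replace the algebra around it.

The theory of list functions suggests two other routes. \citet{CS} prove, for
stable mergesorts, that sorting commutes with filtering and that sorting an
already sorted list orders it lexicographically. An induction on these two facts
would give the characterization, but it would again rearrange the procedure
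first. \citet{Lewis} show that a list function which commutes with all filters
is determined by its values on lists with at most two distinct elements. This is
close in spirit to our approach. We need neither the commutation nor the
reconstruction of long lists from short ones.

Within decision theory, choice from lists was studied by \citet{RS}, and
\citet{MMM} relate successive filtering by a checklist to utility maximization.

\section{Setup and Decision Procedures}

We first recall the model, and then work out what a procedure does to a list.

\subsection{Attributes and conditions}

Let $X$ be a set of alternatives, finite or infinite. An \emph{attribute} is a
map $a$ from $X$ to a totally ordered set, and a \emph{condition} is a predicate
on $X$. We fix a set $\calA$ of attributes and a set $\Phi$ of conditions. These
are what the shop lets its customers sort and filter by.

In the basic model of \citet{OZ}, $\Phi$ consists of the \emph{thresholds}
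$a \geq v$ and $a \leq v$ with $a \in \calA$, such as $\price \leq 100$. Unless
we say otherwise, $\Phi$ is arbitrary.

Lists are finite and may contain repetitions. An \emph{entry} is one occurrence
of an alternative in a list. Entries keep their identity when they are moved.

\subsection{Filters and sorts}

\begin{definition}[Filter]
For $\phi \in \Phi$, the filter $\filter{\phi}$ deletes the entries that fail
$\phi$ and leaves the others in their order.
\end{definition}

\begin{definition}[Key and sort]
A \emph{key} is a pair $(\alpha, a)$ with $a \in \calA$ and
$\alpha \in \{i, d\}$, for increasing or decreasing. It \emph{separates} $x$ and
$y$ if $a(x) \neq a(y)$. In that case it \emph{favors} the one with the smaller
value if $\alpha = i$, and the one with the larger value if $\alpha = d$.

The sort $\sort{\alpha}{a}$ permutes a list so that, of two entries separated by
$(\alpha, a)$, the favored one comes first, while two entries that are not
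separated keep their order.
\end{definition}

This is the usual stable sort by the attribute $a$.

\begin{definition}[Procedure]
A \emph{procedure} $P$ is a finite composition of filters and sorts, in any
order. Its \emph{test} $F_P$ is the conjunction of the conditions of its
filters. Its \emph{keys} are the keys of its sorts, read from left to right.
\end{definition}

The empty conjunction is true, and the sequence of keys may be empty. A
composition is executed from right to left, so the first key belongs to the sort
executed last. For instance, a customer looking for a hotel might use
\[ \sort{d}{\rating} \circ \filter{\price \leq 100} \circ \sort{i}{\price} \circ \filter{\rating \geq 3}. \]
The test is $\price \leq 100 \wedge \rating \geq 3$. The first key is
$(d, \rating)$ and the second is $(i, \price)$.

\subsection{Following two entries}

\begin{lemma}[Two entries] \label{pair}
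Let $P$ be a procedure and $l$ a list.
\begin{itemize}
\item[$(i)$] The entries of $P(l)$ are the entries of $l$ that satisfy $F_P$.
\item[$(ii)$] Of two entries of $P(l)$, the earlier is the one favored by the
first key of $P$ that separates them. If no key separates them, they stand in
the same order as in $l$.
\end{itemize}
\end{lemma}
{\bf Proof}. $(i)$ No operation adds entries, and only filters delete them. So
an entry reaches the output exactly when it passes every filter. \\[1mm]
$(ii)$ Both entries are present throughout the execution. A filter leaves their
order alone, and so does a sort whose key does not separate them. Any other sort
puts the entry that it favors first, regardless of their previous order. So the
last such sort to be executed, which is the leftmost one, determines their final
order. If there is no such sort, their order never changes. \hfill $\Box$

\section{Procedures and Preference Relations}

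We now compare two ways of obtaining a relation on $X$: writing down a formula,
and observing a procedure.

\subsection{Definable and derived preferences}

\begin{definition}[Definable preference]
The \emph{lexicographic ordering} of a finite sequence of keys is the relation
$\lex$ such that $x \lex y$ holds exactly when no key separates $x$ and $y$, or
the first key that does so favors $x$. A relation $\succeq$ on $X$ is
\emph{definable} if
\[ x \succeq y \;\Leftrightarrow\; \neg F(y) \vee (F(x) \wedge x \lex y) \]
for some finite conjunction $F$ of conditions in $\Phi$ and some lexicographic
ordering $\lex$.
\end{definition}

When $\Phi$ consists of the thresholds, these are the $\calA$-definable
preference relations of \citet{OZ}. We write $\lex_P$ for the lexicographic
ordering of the keys of $P$.

\begin{definition}[Derived preference] \label{derived}
We write $x \succeq_P y$ if there is a list $l$ containing $x$ and $y$ whose
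output $l' = P(l)$ satisfies
\[ \forall j \, \big( l'_j = y \to \exists i \leq j \; (l'_i = x) \big). \]
Such a list $l$ is called a \emph{witness}.
\end{definition}

That is, someone reading the output from the top never meets $y$ before meeting
$x$.

\subsection{Soundness and completeness}

The formula for the derived preference can be read directly off the procedure.

\begin{theorem}[Soundness] \label{soundness}
For every procedure $P$ and all $x, y \in X$,
\begin{equation} \label{formula}
x \succeq_P y \;\Leftrightarrow\; \neg F_P(y) \vee (F_P(x) \wedge x \lex_P y).
\end{equation}
In particular, $\succeq_P$ is definable.
\end{theorem}
{\bf Proof}. If $y$ fails $F_P$, then by Lemma \ref{pair} it occurs in no
output, and both sides are true. So assume $F_P(y)$.

If $l$ is a witness, then $y$ occurs in $P(l)$, and hence $x$ occurs at the same
position or an earlier one. Lemma \ref{pair} gives $F_P(x)$ and $x \lex_P y$
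(the latter is trivial if $x = y$).

Conversely, if $F_P(x)$ and $x \lex_P y$, then Lemma \ref{pair} gives
$P([x,y]) = [x,y]$. So $[x,y]$ is a witness. \hfill $\Box$ \\

For the other half of the characterization we only have to supply a procedure
with a given test and given keys.

\begin{theorem}[Completeness] \label{completeness}
Every definable relation equals $\succeq_P$ for some procedure $P$.
\end{theorem}
{\bf Proof}. Let the relation be given by
$F = \phi_1 \wedge \ldots \wedge \phi_m$ and the keys
$(\alpha_1, a_1), \ldots, (\alpha_k, a_k)$. These are the test and the keys of
\[ P = \sort{\alpha_1}{a_1} \circ \ldots \circ \sort{\alpha_k}{a_k} \circ \filter{\phi_1} \circ \ldots \circ \filter{\phi_m}, \]
so the relation equals $\succeq_P$ by (\ref{formula}). \hfill $\Box$ \\

This completes the proof of the characterization.

\begin{remark} \label{diagonal}
Definition 3.5 of \citet{OZ} has $i < j$ where Definition \ref{derived} has
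$i \leq j$. For $x \neq y$ the two versions agree, since $l'_i = x$ and
$l'_j = y$ force $i \neq j$. So for distinct alternatives we have proved the
theorems exactly as printed. For $x = y$ the strict version fails whenever
$F_P(x)$ holds, because the first occurrence of $x$ in an output has no earlier
one. As every definable relation is reflexive, a correction is needed on the
diagonal.
\end{remark}

\subsection{Rationality and length of a procedure}

Oliva and Zahn also show that choosing by filters and sorts is rational and
quick. Both facts are now short consequences of Lemma \ref{pair}.

\begin{corollary}[Rationality] \label{rational}
If $P(l)$ is not empty, its first entry $x$ satisfies $x \succeq_P y$ for all
$y$ in $l$. Moreover, $\succeq_P$ is complete and transitive, and hence so is
every definable relation.
\end{corollary}
{\bf Proof}. For the first claim, $l$ itself is a witness. Applied to
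$l = [x,y]$, this gives $x \succeq_P y$ or $y \succeq_P x$, unless the output is
empty, in which case both hold.

Now let $x \succeq_P y$ and $y \succeq_P z$. If $z$ fails $F_P$, then
$x \succeq_P z$ by (\ref{formula}). Otherwise (\ref{formula}) shows that all
three satisfy $F_P$, with $x \lex_P y$ and $y \lex_P z$. By Lemma \ref{pair},
$P([x,y,z])$ has $x$ before $y$ and $y$ before $z$. So $[x,y,z]$ is a witness for
$x \succeq_P z$. The claim about definable relations follows from Theorem
\ref{completeness}. \hfill $\Box$

\begin{corollary}[Normal form] \label{normal}
Let $P$ be a procedure whose conditions are thresholds and which mentions $N$
attributes. As a function on lists, $P$ equals a procedure that executes all its
filters before its sorts and has, for each of these attributes, at most one
lower bound, one upper bound and one sort. This procedure has at most $3N$
operations.
\end{corollary}
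{\bf Proof}. By Lemma \ref{pair}, the output on a given list depends only on
which entries pass the test and on the first separating key of each pair. Move
all filters to the right end of the composition. For each attribute, keep only
the largest lower bound, the smallest upper bound and the leftmost sort. The new
test is equivalent to the old one. A deleted key was never the first to separate
a pair, since an earlier key has the same attribute. So no output changes.
\hfill $\Box$ \\

This recovers Theorem 2.10 and Corollary 2.11 of \citet{OZ}. It also gives their
Proposition 3.9: on a list of length $n > 3N + 1$, these operations are fewer
than the $n - 1$ comparisons made by a customer who inspects every entry.

\section{General Filters}

A customer may accept a hotel that is cheap \emph{or} highly rated. To allow for
this, \citet{OZ} close the threshold filters under union and intersection, where
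$\filter{\phi} \cup \filter{\psi} = \filter{\phi \vee \psi}$ and
$\filter{\phi} \cap \filter{\psi} = \filter{\phi \wedge \psi}$. Since we left
$\Phi$ arbitrary, this case is already covered.

Call a condition \emph{general} if it is built from finitely many thresholds by
$\wedge$ and $\vee$, the empty conjunction included.

\begin{theorem}[General soundness and completeness] \label{general}
The relations derived from procedures with general conditions are exactly the
relations $\neg F(y) \vee (F(x) \wedge x \lex y)$ with $F$ a general condition
and $\lex$ a lexicographic ordering. Each of them is obtained from a single
filter followed by sorts.
\end{theorem}
{\bf Proof}. Apply Theorems \ref{soundness} and \ref{completeness} with $\Phi$
the set of general conditions. This set is closed under finite conjunctions, so
every test is a general condition and we may take $m = 1$ in the proof of
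Theorem \ref{completeness}. \hfill $\Box$

\begin{remark} \label{negation}
Definition 5.4 of \citet{OZ} speaks of propositional logic, while the proof of
their Theorem 5.7 uses only $\wedge$ and $\vee$. If negation is admitted both in
filters and in $F$, the proof above applies unchanged. If it is admitted in $F$
alone, completeness can fail.

To see this, let $X = \mathbb{R}$ with the single attribute $a(x) = x$. Consider
the relation $\succeq$ given by $F = \neg (a \leq 0)$ and the key $(d, a)$. It
ranks alternatives by $\max\{x, 0\}$. Suppose it equals $\succeq_P$, where $P$
has general conditions. Then $P$ contains a sort, as otherwise (\ref{formula})
allows at most two indifference classes. The key of this sort separates any two
distinct alternatives, so by (\ref{formula}) an alternative satisfying $F_P$ is
indifferent to no other. Hence every $x \leq 0$ fails $F_P$. Every $x > 0$
satisfies $F_P$, because $0 \succeq x$ is false. Thus $F_P$ defines
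$(0, \infty)$. This is impossible, since finite unions and intersections of
closed half-lines are closed.
\end{remark}

\section{Conclusion}

The characterization of Oliva and Zahn rests on two features of the operations.
A filter judges each entry on its own. A sort either preserves the order of two
entries or sets it without regard to what came before. These features let us
read the preference off the procedure as the customer entered it, whatever
conditions the shop offers for filtering. The normal form is needed only when we
ask how few operations suffice.

\end{document}
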